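\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage{times}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rscan}{R_{\mathrm{scan}}}

\title{Near-optimal detection of completed SIR outbreaks and percolation
clusters in arbitrary known networks with overwhelming noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to detect an outbreak from one round of very noisy reports.
Every monitored node raises a false alarm with probability $p\le1/2$, and
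an infected node also reports with a small probability $q$. The infected
set is the cluster of an unknown source under independent percolation on
an arbitrary directed graph with $n$ nodes. This covers independent
cascades and the final set of an SIR epidemic. The edge probabilities and
$p$ are known.

We show that when $q\le p$ this problem has no polynomial gap between
efficient and optimal detection, on any network. For every
$\varepsilon>0$, a polynomial-time scan that receives reports at rate
$n^{\varepsilon}q\le1$ has error at most $o(1)$ above that of the best
possible test at rate $q$, even if that test is told the source. In time
$n^{O(\log n)}$, and for any fixed additive error, a factor $O(\log^6n)$
replaces $n^{\varepsilon}$. The main tool is a correlation inequality for
percolation clusters that remains valid after the detectable outbreaks
are removed.
\end{abstract}

\section{Introduction}

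An epidemic is often noticed only through indirect signs, such as absence
from work or unusual traffic from a phone. Most infected individuals show
no sign, and most signs have other causes. Knowledge of the contact
network helps, because it tells us which sets of individuals tend to be
infected together. How much noise does this knowledge allow us to
tolerate, and can an efficient algorithm tolerate that much?

\citet{Meirom} posed the detection problem with overwhelming noise, and
proposed to look for \emph{hotspots}, neighborhoods with unusually many
reports. They and later authors gave conditions under which particular
tests succeed. Such conditions do not tell us what a failure means. The
epidemic may be invisible, or a better test may find it. The best test is
the likelihood ratio, a sum over exponentially many possible outbreaks.
In similar problems, such as planted clique, it is believed to beat every
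efficient test by a polynomial factor.

This paper shows that no such gap occurs for outbreaks described by
independent percolation, provided that the model is known and that the
true reporting rate is at most the false alarm rate. The comparison is
made on each network separately, against the optimal test for that
network. We assume nothing about degrees, growth, expansion or cycles,
and the epidemic may be subcritical, critical or supercritical. The test
is still a search for hotspots. These are now weight vectors, learned from
simulated outbreaks.

Most of the work goes into the converse: the outbreaks that our scan
misses cannot be seen by any test at a somewhat lower reporting rate. To
prove this we must understand a percolation cluster conditioned on being
missed. That conditioning destroys the independence on which the standard
correlation inequalities rest. We show that, outside an event of small
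probability, the damage is small.

\section{Problem definition, earlier work and contribution}

We first fix the model, then review what is known and summarize what is
new.

\subsection{The Basic Model}

Consider a directed graph with $n$ nodes. Each edge is \emph{open}
independently, with its own given probability. A set $V$ of $N$ nodes is
\emph{monitored}. We write $S(u)$ for the set of monitored nodes that can
be reached from $u$ along open edges. We observe reports
$Y\in\{0,1\}^V$, and must choose between two scenarios.
\begin{itemize}
\item \emph{An epidemic}: For some source node $o$, the infected set is
$S=S(o)$. Given $S$, the reports are independent. A node outside $S$
reports with probability $p$, and a node in $S$ with probability
$p+(1-p)q$.
\item \emph{Uniform reporting}: All monitored nodes report independently
with probability $p$.
\end{itemize}
The edge probabilities and $p\in(0,1/2]$ are known. The \emph{risk} of a
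test is the sum of its two error probabilities. Let $R^*(o,q)$ be the
least risk of any test. This benchmark knows $o$ and has unlimited
computing power.

The model includes independent cascades and bond percolation. With
unmonitored auxiliary nodes, it also describes the set of individuals
ever infected in an SIR epidemic, and a snapshot of an SI epidemic
(Appendix~\ref{app:application}). Many initial patients, fixed or chosen
independently at random, are represented by one auxiliary source with
edges to them.

We assume throughout that monitored nodes have no outgoing edges and that
every node has at most two out-neighbors. This loses no generality. Given
a node $v$, attach a monitored copy of it if needed, and a path along
which its outgoing edges leave one at a time, using edges of probability
one. The size of the new graph is linear in the number of nodes and edges
of the old one. By adding isolated nodes we also assume that $n$ exceeds
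a suitable absolute constant. For $F\in\mathbb{R}^V$ we write
$F(S)=\sum_{v\in S}F_v$, and $\|F\|$ is the Euclidean norm.

\subsection{Prior Work}

Telling an epidemic from a random illness was studied by
\citet{Milling13a,Milling13b,Milling15}, and with overwhelming noise by
\citet{Meirom}. These papers analyze specific tests for SI epidemics,
based on statistics such as enclosing balls and local densities.
\citet{Khim} give permutation tests. \citet{Sridhar} locate an SI cascade
on a bounded-degree graph from repeated noisy diagnoses.

A second line of work concerns an anomalous set of nodes hidden in noise.
Detection thresholds are known for paths in lattices and trees
\citep{AC08}, for geometric classes of clusters \citep{AC11}, and for
several symmetric classes \citep{ABDL}. \citet{Qian} give efficient tests
that are minimax optimal on one- and two-dimensional lattices. For other
hidden sets there is evidence of polynomial computational gaps, from
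reductions \citep{MaWu} and from low-degree bounds \citep{Choi}. The
optimality results in these papers rely on the geometry or symmetry of a
particular class. They do not cover the law of a percolation cluster on a
general graph.

Our tools have several sources. We bound multi-point probabilities by
cutting a spanning tree into pieces. This goes back to the tree-graph
inequalities of \citet{AN}, and the use of pieces of comparable size
follows \citet{Hutchcroft}. Those bounds concern the unconditioned law,
and follow from the inequality of \citet{BK}. We use a ghost node as in
\citet{AB}, and the conditional association theorem of \citet{BHK}.
Conditioning on a few infected nodes is a form of dependent random choice
\citep{FS}. The obstacle that we meet is akin to the gluing problem of
\citet{KN}, although we use no gluing inequality. The final lower bound
is a truncated second moment argument.

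\subsection{Contributions}

\begin{itemize}
\item Algorithm: For each integer $m\ge2$ we give a scan over $n^{O(m)}$
weighted counts of reports. It is built from simulations in time
$n^{O(m)}$, and does not use the identity of the source.
\item Statistical performance: For $q\le p$, the scan nearly matches the
optimal risk once its reporting rate is raised by a factor
$n^{O(1/m)+o(1)}$. The factor is polylogarithmic for $m\approx\log n$ and
fixed additive error (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). For $q>p$ we lose a further factor $q/p$.
\item Correlation inequality: We prove a tree-graph bound for outbreaks
restricted by a large family of linear constraints, outside an event of
small probability, on any directed graph (Theorem~\ref{thm:tree}).
\end{itemize}

\section{The Algorithm: Hotspot Scan}

A natural weight for a node is its probability of being infected, given
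that a few other nodes are. This probability may be dominated by rare and
enormous outbreaks, which are easy to detect anyway. We therefore discount
each outbreak according to the weight that it collects.

\begin{defn}
Let $\mu$ be a probability law on subsets of $V$, and let $\kappa\ge7$.
For $F\in\mathbb{R}^V$ define the vector $M_\mu(F)$ by
\[
M_\mu(F)_v=\E_{S\sim\mu}\bigl[\one\{v\in S\}\,e^{-F(S)/\kappa}\bigr].
\]
A \emph{hotspot} for $\mu$ is a vector $F\in[0,1]^V$ with
$\|F\|^2\le\kappa$ and $\|M_\mu(F)\|^2\le\kappa$.
\end{defn}

A hotspot always exists. The solution of $F=M_\mu(F)$ is one, and convex
minimization finds a good enough approximation
(Lemma~\ref{lem:hotspot}).

The algorithm takes an order $m\ge2$ and the reporting rate $q_+$ for
which it is to be tuned. Its parameters are
\begin{equation}\label{eq:parameters}
\ell=60\,m\log n,\quad
\theta=\frac1{2m\sqrt\ell},\quad
\kappa=\frac{48\,\ell\,(p+q_+)}{(\theta q_+)^2},\quad
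\tau=\frac{(1-p)q_+\theta\kappa}2 .
\end{equation}
Fix an order on $V$. The algorithm computes one hotspot $F_{u,T}$ for each
node $u$ and each small set $T\subseteq V$. The discounts accumulate in a
vector $y_{u,T}$ as $T$ grows.

\begin{algorithm}[ht]
\textbf{Input}: The graph, its edge probabilities, $p$, $q_+$, $m$, and
the reports $Y$.

\textbf{Output}: Epidemic or uniform reporting.
\begin{algorithmic}
\STATE simulate $n^{2m+3}$ independent configurations of open edges
\STATE $y_{u,\emptyset}\leftarrow0$ for every node $u$
\FOR{each node $u$ and each $T\subseteq V$ with $|T|<2m$, by increasing
$|T|$}
\STATE let $\mu$ be the law on the simulated sets $S(u)$ that contain
$T$, with weights proportional to $e^{-y_{u,T}(S(u))}$
\STATE $F_{u,T}\leftarrow$ a hotspot for $\mu$, or $0$ if there is no
such set
\STATE $y_{u,T\cup\{v\}}\leftarrow y_{u,T}+F_{u,T}/\kappa$ for each
$v\in V$ that follows all of $T$
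\ENDFOR
\IF{$\sum_vF_v(Y_v-p)>\tau$ for some computed $F$}
\STATE \textbf{return} epidemic
\ELSE
\STATE \textbf{return} uniform reporting
\ENDIF
\end{algorithmic}
\caption{\label{alg:scan}The hotspot scan of order $m$}
\end{algorithm}

\textbf{Information and Complexity}. Let $\cF$ be the family of computed
hotspots. It has at most $n^{2m+1}$ members, and is built before the
reports arrive. The whole algorithm uses $n^{4m+O(1)}$ arithmetic
operations.

\textbf{What the Training Achieves}. With the vectors $y_{u,T}$ fixed,
define for a fresh configuration
\begin{equation}\label{eq:g}
g(u,T)=\E\bigl[\one\{T\subseteq S(u)\}\,e^{-y_{u,T}(S(u))}\bigr],
\qquad |T|\le2m .
\end{equation}
Lemma~\ref{lem:training} shows that, with probability at least $1-e^{-n}$
over the simulations,
\begin{equation}\label{eq:trained}
\sum_{|T|=j}g(u,T)^2\le4\kappa^j
\qquad\text{for all nodes $u$ and all } j\le2m .
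\end{equation}

\section{Main Results: Near-Optimality \& Correlations}

Let $\Rscan(o,q_+)$ be the risk of the trained scan when the source is $o$
and the reporting rate is $q_+$. Throughout this section,
\begin{equation}\label{eq:range}
2\le m\le n/3,\qquad 0<\delta<1,\qquad m\log n\ge\delta^{-3}.
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Assume
\eqref{eq:range}, and put
\[
D=\frac{C\,m^4\log^2n}{\delta^2}\;n^{21/m}
\exp\Bigl(C\sqrt{\frac{\log n}{m\delta^3}}\Bigr).
\]
Suppose that $0<p\le1/2$, $q>0$, and
\begin{equation}\label{eq:boost}
\Bigl(\sqrt D+D\,\frac qp\Bigr)q\le q_+\le1 .
\end{equation}
Then, with probability at least $1-e^{-n}$ over the simulations,
\[
\Rscan(o,q_+)\le R^*(o,q)+5\delta\qquad\text{for every source } o .
\]
\end{thm}

\begin{cor}\label{cor:main}
Suppose that $0<q\le p\le1/2$. Each statement below holds on every
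network and for all sources at once, with probability at least $1-e^{-n}$,
provided that $n$ is large and the stated $q_+$ is at most $1$.

a) Fix $\varepsilon>0$ and let $q_+=n^\varepsilon q$. A polynomial-time
scan has $\Rscan(o,q_+)\le R^*(o,q)+5(\log n)^{-1/4}$.

b) Fix $\delta\in(0,1)$ and let $q_+=C_\delta\,q\log^6n$, with $C_\delta$
large enough. A scan that runs in time $n^{O(\log n)}$ has
$\Rscan(o,q_+)\le R^*(o,q)+5\delta$.
\end{cor}

\begin{proof}
For $q\le p$, the left inequality in \eqref{eq:boost} follows from
$q_+\ge2Dq$. For (a), take $m=2+\lceil22/\varepsilon\rceil$ and
$\delta=(\log n)^{-1/4}$, so that $D=n^{21/m+o(1)}$. For (b), take
$m=\lceil\log n\rceil$.
\end{proof}

Part (a) needs only $q/p\le n^{o(1)}$. It therefore applies whenever $p$
is a constant, which is the dense regime of \citet{Meirom}. Also,
$R^*(o,q_+)\le\Rscan(o,q_+)$, and the latter can be estimated by
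simulation. Within the range of the corollary, one can thus compute the
reporting rate at which detection becomes possible on a given network, up
to the stated factors and additive errors.

The proof of Theorem~\ref{thm:main} separates two kinds of outbreak.

\begin{defn}
A set $S\subseteq V$ is \emph{quiet} if $F(S)\le\theta\kappa$ for all
$F\in\cF$, and \emph{loud} otherwise.
\end{defn}

Subsets of quiet sets are quiet. Each $y_{u,T}$ is $\kappa^{-1}$ times a
sum of at most $2m$ hotspots. Hence
\begin{equation}\label{eq:smally}
y_{u,T}(S)\le2m\theta\le1\qquad\text{for quiet } S .
\end{equation}
In particular, $\Pr(T\subseteq S(o),\ S(o)\text{ quiet})\le e\,g(o,T)$ for
$|T|\le2m$. The next theorem extends this control to sets $T$ of any size.

\begin{thm}\label{thm:tree}
Assume \eqref{eq:range}, let $\ell$ and $\theta$ be as in
\eqref{eq:parameters}, and let $\kappa>0$. Let $\cF$ be any family of at
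most $n^{2m+1}$ nonnegative vectors. Let each $y_{u,T}$ be $\kappa^{-1}$
times a sum of at most $2m$ of them, and define $g$ by \eqref{eq:g}. Put
\[
\sigma=180\sqrt{m\log n/\delta^3}.
\]
For every source $o$ there is an event
$E_1\subseteq\{S(o)\text{ is quiet}\}$, with
$\Pr(E_1)\ge\Pr(S(o)\text{ is quiet})-2\delta$, such that for all
$T\subseteq V$,
\begin{equation}\label{eq:tree}
\Pr\bigl(T\subseteq S(o),\,E_1\bigr)\le
\sum_U\ \sum_{(T_u)_{u\in U}}\ \prod_{u\in U}e^{\sigma+1}g(u,T_u).
\end{equation}
Here $U$ ranges over node sets with $o\in U$ and $|U|\le1+|T|/(m-1)$. The
inner sum is over partitions of $T$ into possibly empty sets $T_u$ of size
at most $2m$.
\end{thm}

Each piece costs a factor $e^{\sigma+1}$, which is shared among about $m$
nodes of $T$. What matters is that $\sigma$ grows only like the square
root of $m\log n$. We first deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
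Fix simulations for which \eqref{eq:trained} holds. Fix $o$, write
$S=S(o)$, and let $\rho=\Pr(S\text{ is quiet})$. We show that
$\Rscan(o,q_+)\le\rho+\delta$ and $R^*(o,q)\ge\rho-4\delta$.

\emph{The scan detects loud outbreaks.} Given $S$, the statistic
$\sum_vF_v(Y_v-p)$ has mean $(1-p)q_+F(S)$ and variance at most
$(p+q_+)\kappa$. Uniform reporting is the case $S=\emptyset$. We have
$q_+\theta\kappa/4\le\tau\le q_+\kappa/2$. By Bernstein's inequality, a
deviation of $\tau$ in a given direction has probability at most
\[
\exp\Bigl(-\frac{\tau^2}{3(p+q_+)\kappa}\Bigr)\le e^{-\ell}.
\]
If $S$ is loud, some statistic has mean above $2\tau$. Therefore
$\Rscan(o,q_+)\le\rho+(n^{2m+1}+1)e^{-\ell}\le\rho+\delta$.

\emph{Quiet outbreaks overlap little.} By \eqref{eq:smally},
\eqref{eq:trained} and Cauchy--Schwarz, for every $u$ and $i\le2m$,
\[
\E\Bigl[\one\{S\text{ quiet}\}\sum_{T\subseteq S,\,|T|=i}g(u,T)\Bigr]
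\le e\sum_{|T|=i}g(o,T)g(u,T)\le4e\kappa^i .
\]
Let $E$ be the part of $E_1$ on which
\begin{equation}\label{eq:typical}
\sum_{T\subseteq S,\,|T|=i}g(u,T)\le n^4\kappa^i
\qquad\text{for all $u$ and all } i\le2m .
\end{equation}
By Markov's inequality, $\Pr(E_1\setminus E)\le4e/n^2\le\delta$. So
$\Pr(E)\ge\rho-3\delta$.

Let $(S',E')$ be an independent copy of $(S,E)$, and set
\[
a_j=\E\Bigl[\one_E\one_{E'}\binom{|S\cap S'|}{j}\Bigr]
=\sum_{|T|=j}\Pr(T\subseteq S,\,E)^2 .
\]
For $j<m$ we get directly that $a_j\le4e^2\kappa^j\le30\kappa^j$.

For $j\ge m$, fix $S'$ satisfying \eqref{eq:typical}, and sum
\eqref{eq:tree} over the $j$-element subsets $T$ of $S'$. Each $U$ has at
most $3j/m$ elements, so there are at most $n^{3j/m}$ choices of $U$.
Given $U$, there are at most $n^{|U|}$ choices of the sizes $|T_u|$. Given
the sizes, \eqref{eq:typical} bounds the remaining sum by
$(e^{\sigma+1}n^4)^{|U|}\kappa^j$. Thus, for all $j\ge1$,
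\begin{equation}\label{eq:aj}
a_j\le30(\Gamma\kappa)^j,\qquad\text{where }\Gamma=n^{21/m}e^{3\sigma/m}.
\end{equation}

\emph{No test detects them.} Let $L_S$ be the likelihood ratio of the
reports at rate $q$, given $S$, against uniform reporting. Write $\E_0$
for expectation under uniform reporting. By independence across nodes,
$\E_0[L_SL_{S'}]=(1+\lambda)^{|S\cap S'|}$, where $\lambda=(1-p)q^2/p$.
The function $L=\E[\one_EL_S]$ of the reports therefore has
\[
\E_0L=\Pr(E),\qquad \operatorname{Var}_0L=\sum_{j\ge1}\lambda^ja_j .
\]
Condition \eqref{eq:boost} implies $q_+^2/(p+q_+)\ge Dq^2/p$. Since
$\kappa=192m^2\ell^2(p+q_+)/q_+^2$, a large enough $C$ gives
$\lambda\Gamma\kappa\le\delta^2/60$. By \eqref{eq:aj},
$\operatorname{Var}_0L\le\delta^2$. The risk of any test $\psi$, with
$\psi=1$ meaning epidemic, is then at least
\[
\E_0[\psi+(1-\psi)L]\ge\Pr(E)-\E_0|L-\Pr(E)|\ge\rho-4\delta.\qedhere
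\]
\end{proof}

\subsection*{Correlations of Quiet Outbreaks}

Without the discounts $e^{-y}$, a bound like \eqref{eq:tree} would follow
from the van den Berg--Kesten inequality. The discounts create a new
difficulty. To stay quiet, a piece of the outbreak may need certain
dangerous edges to be closed. Many pieces can profit from the same closed
edges, whereas the product in \eqref{eq:tree} charges each piece for them
separately.

We bound the help that a piece receives from the others. The key fact is
that a closed edge helps a piece no more than it helps the whole outbreak
to stay quiet, up to a small correction and a factor depending on
$\delta$. The latter help is an increment of a bounded martingale, so its
squares have a small sum.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Replace each edge with probability in $(1/2,1)$ by finitely many parallel
edges with probability at most $1/2$, keeping the chance that one is open.
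This changes neither $n$ nor the law of the reachable sets.

\emph{Step 1: The exploration.} Fix an order on the edges. At first only
$o$ is discovered. At step $t$, examine the first unexamined edge whose
tail is discovered. Let $\pi_t$ be its probability, and let $\xi_t$
indicate that it is open. If it is open and its head is new, the head is
discovered as a child of the tail. When no such edge remains, we have a
tree that spans the nodes reachable from $o$. Let $\cH_t$ be the history
up to step $t$.

Take a node $u$, a node set $J$, and $T\subseteq V$ with $|T|\le2m$. A
discovered node $v$ lies in the \emph{piece} $(u,J)$ if the tree path from
$o$ to $v$, endpoints included, contains $u$ and has no node of $J$ after
$u$. A step is \emph{internal} if the tail of its edge lies in the piece,
and \emph{external} otherwise. This is known before the step is taken.

Let $\cA_t$ be the event that all of $T$ can be reached from $u$ along
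open edges, none of which was examined at an external step up to time $t$.
With $y=y_{u,T}$, define
\[
Z_t=\E\bigl[\one_{\cA_t}\,e^{-y(S(o)\cup S(u))}\mid\cH_t\bigr].
\]
Then $Z_0\le g(u,T)$. Let $I(u,J,T)$ and $X(u,J,T)$ be the products of the
ratios $Z_t/Z_{t-1}$ over the internal and the external steps,
respectively, with $0/0=1$. The final value of $Z$ is $Z_0IX$.

At an internal step $\cA_t=\cA_{t-1}$, so the ratio has conditional mean
one. At an external step $\cA_t\subseteq\cA_{t-1}$, and $\cA_t$ does not
depend on the examined edge. If $\pi_t=1$, the ratio is at most one, and
we put $b_t=0$. Otherwise, let $Z^0\ge Z^1$ be the values of $Z_t$ when
the edge is closed and open. Put $b_t=1-Z^1/Z^0$, or $b_t=0$ if $Z^0=0$.
Then $Z_{t-1}\ge(1-\pi_t)Z^0+\pi_tZ^1=Z^0(1-\pi_tb_t)$. So at every
external step,
\begin{equation}\label{eq:ratio}
\frac{Z_t}{Z_{t-1}}\le\frac{1-b_t\xi_t}{1-\pi_tb_t}.
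\end{equation}
We set $b_t=0$ at internal steps. Each $b_t$ is determined by $\cH_{t-1}$.

\emph{Step 2: Comparing the piece with the whole outbreak.} Let
$S^0\subseteq S^1$ be the sets $S(o)$ obtained by declaring the edge of
step $t$ closed and open. For an increasing function $\phi$ on subsets of
$V$, put
\[
\Delta_t(\phi)=\E[\phi(S^1)-\phi(S^0)\mid\cH_{t-1}].
\]
We use $\phi_*(S)=\one\{S\text{ is loud}\}$ and
$\phi_F(S)=\min\{1,F(S)/(\theta\kappa)\}$. Write
$y=\kappa^{-1}\sum_iF_i$, a sum of at most $2m$ terms. We claim that if
$\Pr(S(o)\text{ quiet}\mid\cH_{t-1})\ge\delta$, then
\begin{equation}\label{eq:compare}
b_t\le\frac e\delta\Bigl(\Delta_t(\phi_*)
+\theta\sum_i\Delta_t(\phi_{F_i})\Bigr).
\end{equation}

We may assume $b_t>0$. Let $(v,w)$ be the examined edge. Condition on
$\cH_{t-1}$ and on this edge being closed. The result is again an
independent percolation, in which $o$ surely reaches $v$. Add a ghost node
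$x$, with an edge from each $z\in V$ to $x$ of probability $1-e^{-y_z}$.
Add also a node $s$, with a sure edge to $o$ and a separate edge $(s,u)$
of probability $1/2$. Let $\widetilde\E$ denote expectation given that $s$
does not reach $x$.

Let $K$ be the set of nodes that $s$ reaches. Let $f(K)$ be the
probability that $w$ reaches $x$ in the graph with $K$ deleted, with
$f(K)=0$ if $w\in K$. This is a decreasing function of $K$. No open edge
leaves $K$. So, given the states of the edges with tails in $K$, and given
$x\notin K$, the number $f(K)$ is the probability that opening $(v,w)$
would connect $s$ to $x$. Hence
\[
b_t=\widetilde\E\bigl[f(K)\mid(s,u)\text{ open},\ \cA_t\bigr].
\]
The event in this conditioning is an increasing function of the set of
open edges with tails in $K$. The event that $(s,u)$ is closed and
$K\cap V$ is quiet is a decreasing function of that set. Two applications
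of Lemma~\ref{lem:bhk} give
\[
b_t\le\widetilde\E f(K)\le
\widetilde\E\bigl[f(K)\mid(s,u)\text{ closed},\ K\cap V\text{ quiet}\bigr].
\]
The right side equals
\[
\frac{\E\bigl[(e^{-y(S^0)}-e^{-y(S^1)})\one\{S^0\text{ quiet}\}
\mid\cH_{t-1}\bigr]}
{\E\bigl[e^{-y(S^0)}\one\{S^0\text{ quiet}\}\mid\cH_{t-1}\bigr]} .
\]
The denominator is at least $\delta/e$, by \eqref{eq:smally} and because
$S^0\subseteq S(o)$. In the numerator, the case of loud $S^1$ contributes
at most $\Delta_t(\phi_*)$. If $S^1$ is quiet, the difference of
exponentials is at most
\[
y(S^1)-y(S^0)=\theta\sum_i\bigl(\phi_{F_i}(S^1)-\phi_{F_i}(S^0)\bigr).
\]
This proves \eqref{eq:compare}.

\emph{Step 3: The external help is small.} The quantity
\[
Q(\phi)=\sum_t\pi_t(1-\pi_t)\Delta_t(\phi)^2
\]
is the sum of the conditional variances of the increments of the
martingale $\E[\phi(S(o))\mid\cH_t]$. Set $W=60\delta^{-3}\le\ell$ and
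$k=\lceil\sqrt{\ell/W}\rceil$. Let $E_1$ be the event that $S(o)$ is quiet
and that
\begin{itemize}
\item[(i)] $\Pr(S(o)\text{ quiet}\mid\cH_t)\ge\delta$ for all $t$;
\item[(ii)] $Q(\phi_*)\le1/\delta$, and $Q(\phi_F)\le\ell$ for all
$F\in\cF$;
\item[(iii)] $\log X(u,J,T)\le\ell/k+k\sum_t\pi_tb_t^2$ for all triples
with $|J|,|T|\le2m$.
\end{itemize}
By stopping at the first violation of (i), we see that $S(o)$ is quiet and
(i) fails with probability at most $\delta$. By Lemma~\ref{lem:variation},
(ii) fails with probability at most $\delta/4+2n^{2m+1}e^{-2\ell}$. For
(iii), note that if $\pi\le1/2$, $b\in[0,1]$ and $\xi$ is Bernoulli with
mean $\pi$, then
\[
\E\Bigl(\frac{1-b\xi}{1-\pi b}\Bigr)^k
\le\exp\Bigl(-\pi kb+\frac{\pi k^2b^2}2+k(\pi b+\pi^2b^2)\Bigr)
\le e^{k^2\pi b^2}.
\]
With \eqref{eq:ratio}, this shows that $X^k\exp(-k^2\sum_t\pi_tb_t^2)$ has
mean at most one. So a given triple violates (iii) with probability at
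most $e^{-\ell}$. There are at most $n^{6m}$ triples. Altogether,
$\Pr(E_1)\ge\Pr(S(o)\text{ quiet})-2\delta$.

Now suppose that $E_1$ holds. We have $\pi_t\le1/2$ whenever $b_t>0$. By
(i), (ii), \eqref{eq:compare} and the triangle inequality,
\[
\sum_t\pi_tb_t^2\le\frac{2e^2}{\delta^2}
\bigl(\delta^{-1/2}+2m\theta\sqrt\ell\bigr)^2\le W .
\]
Since $\ell/k+kW\le3\sqrt{W\ell}=\sigma$, condition (iii) gives
\begin{equation}\label{eq:help}
X(u,J,T)\le e^\sigma\qquad\text{on $E_1$, whenever } |J|,|T|\le2m .
\end{equation}

\emph{Step 4: Cutting the tree.} Now let $T\subseteq S(o)$ have any size.
Its nodes are leaves of the exploration tree. We assign weights from the
leaves upward. A leaf has weight one if it is in $T$, and zero otherwise.
A node other than $o$ is \emph{cut} if its weight is at least $m$. The
weight of a non-leaf is a sum over its children, where a cut child counts
one and any other child counts its own weight. There are at most two
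children, so all weights are below $2m$.

Let $U$ consist of $o$ and the cut nodes. The pieces $(u,U)$, $u\in U$,
partition the tree. Let $T_u$ be the part of $T$ in the piece of $u$, and
let $J_u$ be the set of cut nodes whose parent is in that piece. The
weight of $u$ is $|T_u|+|J_u|$, so both sets have size at most $2m$.
Summing the weights gives $m(|U|-1)\le|T|+|U|-1$, that is,
$|U|\le1+|T|/(m-1)$.

In this realization the pieces $(u,U)$ and $(u,J_u)$ coincide, and so do
their processes $Z_t$. On $E_1$, \eqref{eq:help} therefore gives
$X(u,U,T_u)\le e^\sigma$. The tree paths from $u$ to $T_u$ use only edges
examined at internal steps, and $S(u)\subseteq S(o)$. So the final value
of $Z$ is $e^{-y_{u,T_u}(S(o))}\ge e^{-1}$. It follows that
\begin{equation}\label{eq:internal}
\prod_{u\in U}I(u,U,T_u)\cdot\prod_{u\in U}e^{\sigma+1}g(u,T_u)\ge1 .
\end{equation}

Finally, fix any $U\ni o$ and any partition $(T_u)$ in advance. Every step
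is internal for exactly one of the pieces $(u,U)$. The first product in
\eqref{eq:internal} thus has one factor for each step, of conditional mean
one. So it has mean one. By Markov's inequality, \eqref{eq:internal} holds
with probability at most $\prod_ue^{\sigma+1}g(u,T_u)$. A union bound over
$U$ and $(T_u)$ proves \eqref{eq:tree}.
\end{proof}

\section{Conclusions}

For a known percolation model with $q\le p$, a scan over weighted hotspots
extracts nearly all the evidence of an outbreak that the reports contain.
This holds on every network. The price is a factor $n^\varepsilon$ in the
reporting rate in polynomial time, or a polylogarithmic factor in
quasi-polynomial time.

Several limits remain. The constants and the degree of the polynomial are
large, and we make no claim of practical speed. When $q$ is polynomially
larger than $p$, the bound loses a polynomial factor. For SIR epidemics we
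treat the final infected set, and not a snapshot taken while the epidemic
runs. We also leave open whether, on general graphs, polynomial time is
enough for a polylogarithmic loss.

\appendix

\section{Appendix A - Additional lemmas}

\begin{lem}\label{lem:hotspot}
If $\kappa\ge7$, every law $\mu$ has a hotspot. One can be found with
$O(n\log n)$ evaluations of $M_\mu$.
\end{lem}

\begin{proof}
The function $\kappa\,\E_\mu e^{-F(S)/\kappa}+\|F\|^2/2$ is $1$-strongly
convex on $\mathbb{R}^V$, with gradient $F-M_\mu(F)$. Its minimizer
satisfies $F^*=M_\mu(F^*)$. This gives $F^*\ge0$, and then $F^*\le1$.
Moreover,
\[
\|F^*\|^2=\E_\mu\bigl[F^*(S)e^{-F^*(S)/\kappa}\bigr]\le\kappa/e .
\]
The map $M_\mu$ is $n$-Lipschitz on $[0,1]^V$. Projected gradient descent
on this cube therefore finds $F$ with $\|F-F^*\|\le1/n$ in $O(n\log n)$
steps. Both $\|F\|$ and $\|M_\mu(F)\|$ are then at most
$\sqrt{\kappa/e}+1\le\sqrt\kappa$.
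\end{proof}

\begin{lem}\label{lem:training}
For $2\le m\le n/3$, the bound \eqref{eq:trained} holds with probability
at least $1-e^{-n}$.
\end{lem}

\begin{proof}
Let $\hat g(u,T)$ be the version of \eqref{eq:g} that averages over the
simulations. If $v$ follows all of $T$, and $\mu$ is the law used for
$F_{u,T}$, then
\[
\hat g(u,T\cup\{v\})=\hat g(u,T)\,M_\mu(F_{u,T})_v .
\]
Both values of $\hat g$ vanish if no simulated set contains $T$. Since
$\hat g(u,\emptyset)=1$, induction gives
$\sum_{|T|=j}\hat g(u,T)^2\le\kappa^j$. There are at most $n^{2m}$ terms
in this sum, so it suffices to show that $|\hat g-g|\le n^{-m}$ everywhere.

The vectors $y_{u,T}$ depend on the simulations, but they lie in
$[0,1]^V$ because $\kappa\ge2m$. Take a grid of mesh $n^{-m-1}/4$ in this
cube. Rounding $y$ to the grid changes $e^{-y(S)}$ by at most $n^{-m}/4$.
For fixed $u$, $T$ and grid point $y$, Hoeffding's inequality shows that
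the empirical and true means of $\one\{T\subseteq S(u)\}e^{-y(S(u))}$
differ by more than $n^{-m}/2$ with probability at most $2e^{-n^3/2}$.
There are $e^{O(n^2\log n)}$ such triples, and a union bound finishes the
proof.
\end{proof}

The next lemma and its proof by resampling are due to \citet{BHK}. We
include the argument for directed graphs.

\begin{lem}\label{lem:bhk}
Consider independent percolation on a finite directed graph, and nodes
$s,x$ such that $s$ fails to reach $x$ with positive probability. Let
$\mathcal C$ be the set of open edges whose tails are reachable from $s$.
Given that $s$ does not reach $x$, any two increasing functions of
$\mathcal C$ have nonnegative covariance.
\end{lem}

\begin{proof}
By continuity, assume that all edge probabilities are below one. Let $K$
be the set of nodes reachable from $s$, and $H$ the set of nodes that
reach $x$. Work under the conditioning. Given $\mathcal C$, the set $H$ is
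generated by fresh percolation on the graph with $K$ deleted. Given $H$,
the set $\mathcal C$ is generated by fresh percolation on the graph with
$H$ deleted.

Alternate these two resamplings, starting from $\mathcal C=\emptyset$. The
conditional law of $\mathcal C$ is stationary for this chain. The chain
converges to it, since $\emptyset$ can be reached in one round from every
state. After any number of rounds, $\mathcal C$ is increasing in the edge
variables used to draw $\mathcal C$, and decreasing in those used to draw
$H$. All these variables are independent. Harris's inequality gives the
claim after each round, and hence in the limit.
\end{proof}

The last lemma is a standard moment bound of Khas'minskii type.

\begin{lem}\label{lem:variation}
Let $Q$ be the sum of the conditional variances of the increments of a
martingale with values in $[0,1]$. Then $\E Q\le1/4$ and
$\Pr(Q>z)\le2e^{-2z}$.
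\end{lem}

\begin{proof}
Write $Q=\sum_tc_t$, where $c_t$ is determined by $\cH_{t-1}$. The
quantity $\E[\sum_{t'\ge t}c_{t'}\mid\cH_{t-1}]$ is the conditional
variance of the final value, so it is at most $1/4$. Now
$Q^k\le k!\sum_{t_1\le\dots\le t_k}c_{t_1}\cdots c_{t_k}$. Summing out
$t_k,t_{k-1},\dots$ in turn gives $\E Q^k\le k!\,4^{-k}$. Hence
$\E e^{2Q}\le2$.
\end{proof}

\section{Appendix B - Applying the algorithm}\label{app:application}

Changing the law of $S$ by $\eta$ in total variation changes every risk by
at most $\eta$. So it is enough to represent an epidemic approximately.

\textbf{SIR epidemics}. Individuals have independent infectious periods.
While infectious, $v$ contacts $w$ at rate $\beta_{vw}$. The individuals
ever infected are those reachable from the source in the graph of such
contacts \citep{Kuulasmaa}.

Suppose that the period of $v$ takes the values $t_1<\dots<t_k$, and put
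$t_0=0$. Add an unmonitored path $v\to v_1\to\dots\to v_k$. Its first edge
is sure. The edge $v_i\to v_{i+1}$ is open with the probability that the
period is at least $t_{i+1}$, given that it is at least $t_i$. Add edges
$v_i\to w$ of probability $1-e^{-\beta_{vw}(t_i-t_{i-1})}$. This
independent percolation reproduces the contacts of $v$ exactly.

A general period can be capped at $t_{\max}$ and rounded down to a
multiple of $h$. This changes the outbreak with probability at most
$h\sum\beta_{vw}$ plus the probability that some period exceeds
$t_{\max}$. So $n$ is polynomial in $N$ and $1/\eta$ if the rates and mean
periods are polynomially bounded.

\textbf{SI snapshots}. For a snapshot at time $t$, use nodes $(v,i)$ with
$0\le i\le k$, and monitor those with $i=k$. Join $(v,i-1)$ to $(v,i)$ by
a sure edge, and to $(w,i)$ by an edge of probability
$1-e^{-\beta_{vw}t/k}$. This agrees with the epidemic unless two contacts
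fall in the same time slot, which has probability at most
$(t\sum\beta_{vw})^2/k$.

\textbf{Matching the number of reports}. \citet{Meirom} emphasize a
uniform reporting scenario with the same expected number of reports as the
epidemic. At reporting rate $q$, its nodes report with probability
$p+(1-p)q\,\E|S|/N$. We call this the \emph{matched} problem. Our result
carries over when the expected number of true reports is small compared
with the fluctuation in the number of false ones.

\begin{cor}\label{cor:matched}
In Theorem~\ref{thm:main}, suppose also that
$q_+\E|S(o)|\le\delta\sqrt{pN}$. Then the conclusion for $o$ holds in the
matched problem, with $7\delta$ in place of $5\delta$.
\end{cor}

\begin{proof}
At rate $q$ or $q_+$, the $\chi^2$ divergence of matched reporting from
reporting at rate $p$ is at most
$\exp(q_+^2(\E|S|)^2/(pN))-1\le2\delta^2$. The total variation distance is
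then at most $\delta$, so each of the two risks moves by at most $\delta$.
\end{proof}

Some hypothesis of this kind is needed, unless planted clique is easy.

\begin{prop}
Fix $\varepsilon\in(0,1/4)$ and $p=1/2$. There are networks with
$n=\Theta(h^2)$ nodes on which, as $h\to\infty$, the matched problem has
the following properties. The optimal risk tends to zero at
$q=h^{-1/4+\varepsilon}$. A polynomial-time test with vanishing risk at
$q_+=1/2$ would give a polynomial-time test, with vanishing risk, for a
clique planted in $G(h,1/2)$ by including each vertex independently with
probability $r=h^{-1/2-\varepsilon}$.
\end{prop}

\begin{proof}
Join the source to each of $h$ unmonitored hubs with probability $1-r$.
For each pair of hubs add a monitored node, with sure edges from both
hubs. The uninfected monitored nodes are the pairs of uninfected hubs.

At rate $q$, declare an epidemic if some set of $k=\lfloor rh/2\rfloor$
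hubs has at most a fraction $1/2+q/4$ of its pairs reporting. Under the
epidemic, $k$ uninfected hubs give such a set with probability $1-o(1)$.
Under matched reporting, Hoeffding's inequality bounds the probability of
such a set by $h^ke^{-\Omega(q^2k^2)}=o(1)$.

Now take a planted clique instance on the hubs. Let each non-edge report
surely, and each edge with probability $1/2$. If there is a planted
clique, the reports follow the epidemic law at $q_+=1/2$ exactly.
Otherwise they are independent with rate $3/4$. The matched rate is
$3/4-r^2/4$, so this law is within $O(r^2h)=o(1)$ of matched reporting in
total variation.
\end{proof}

\end{document}
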